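# Post hoc simultaneous inference for mixed parameters with a logarithmic critical value

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of small area estimates often decide which areas to pool and compare after seeing the data. For $D$ areas, Scheffé's method protects every such choice with a critical value of order $\sqrt D$. We show that under symmetry this price can be logarithmic. We assume normal sampling errors with a known common covariance, and either exchangeable area effects with an unknown law, or fixed effects and a selection rule that ignores the labels of the areas. The rule is otherwise arbitrary and unknown. For $N$ selected linear combinations of effects of fixed dimension $q$, we construct intervals with finite-sample joint coverage. Their critical value is of order $\{\log D\,(J\log^qD+\log N)\}^{1/2}$, where $J$ counts the cubes of side $\sqrt{\log D}$ occupied by the data. This is $\log D$ for scalar sub-Gaussian effects and polynomially many combinations. The general order is minimax optimal among all procedures when $J$ and $\log N$ are at most $D^{1-\eta}$ for a fixed $\eta>0$. Without symmetry, $\sqrt D$ is unavoidable. An asymptotic version covers linear mixed models with estimated parameters, bounded clusters and finitely many random effect designs. Constants are not optimised.

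## 1 Introduction

Linear mixed models (LMMs) are the standard tool for estimating many cluster-level parameters at once, notably in small area estimation. Reluga, Lombardía and Sperlich (2019) stressed that such estimates are read jointly. They developed simultaneous prediction intervals (SPI) and multiple testing (MT) procedures for all areas, for a given subset of areas, and for a given matrix of contrasts.

Their data example points to a harder problem. It singles out the eight poorest counties of Galicia, a group that is known only once the map has been drawn. A policy maker will next ask for the average income of this group, or for its distance from another group that stands out. The weights of these linear combinations depend on the data in a way that nobody has recorded. Under a normal model with known parameters this does no harm, because the prediction errors are independent of the data. For any other law of the random effects with finite variance, the usual predictor of a selected group average can be wrong by order $\sqrt D$ standard errors (Section 5.2). The method of Scheffé (1953) remains valid, but its critical value is also of order $\sqrt D$.

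We determine the order of the critical value that is really needed. With normal sampling errors and scalar sub-Gaussian effects, order $\log D$ suffices for every selection rule, provided the effects are exchangeable. A bound of the same form holds in the frequentist sense, at every fixed vector of area means, provided the rule does not use the labels of the areas. Ranking, thresholding and clustering are rules of this kind. The general bound adapts to the spread of the effects and covers vector effects and lists of combinations. We also prove a matching minimax lower bound.

Our problem differs from those studied so far. The ellipsoids of Kramlinger, Krivobokova and Sperlich (2018) protect all combinations of mixed parameters at Scheffé's price. The approach of Berk et al. (2013) also reduces to Scheffé's when every direction may be selected. Reluga and Sperlich (2022) allow non-normal effects, but for a fixed family of statements and growing clusters. Armstrong, Kolesár and Plagborg-Møller (2022) control average coverage. Woody, Padilla and Scott (2022), Gao, Bien and Witten (2024), Zrnic and Fithian (2024) and Hoff and Tokdar (2025) need to know the selection rule. Zhang (2005) estimates sums whose weights are a given function of the observations. Rasines and Young (2023) allow any rule, but only if it sees data with added noise.

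The immunity of Bayesian inference to selection is well known (Dawid, 1994), and Efron (2011) proposed to inherit it through an estimate of Tweedie's formula. Ignatiadis and Wager (2022) give confidence intervals for the posterior quantities involved. For independent, identically distributed sub-Gaussian effects, a polylogarithmic critical value could be deduced from the regret bounds of Jiang and Zhang (2009) or Chen and Wu (2026). For fixed effects there is no posterior distribution to appeal to. Compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024; Liang and Han, 2025) compares total squared errors, which does not control the error in a direction chosen from the data. Our contributions are this control, its exact order, and a lower bound for arbitrary interval procedures.

Section 2 introduces the model and the selection rules, and Section 3 the max-type statistic. Section 4 presents the intervals and the main theorem. Section 5 examines alternatives and gives the lower bounds. Section 6 treats LMMs with estimated parameters, and Section 7 concludes. Proofs are in the Appendix.

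## 2 Mixed model inference after selection

Consider $D\geqslant3$ areas and the area-level model

$$
y_d=\mu_d+e_d\in\mathbb R^q,\qquad e_d\overset{iid}{\sim}N_q(0,I),\qquad d=1,\dots,D. \tag{1}
$$

The errors are independent of $\mu=(\mu_1,\dots,\mu_D)$, and $q$ is fixed. A known common covariance matrix reduces to (1) by standardisation. The parameters of interest are linear combinations $a^t\mu=\sum_d a_d^t\mu_d$ with $a\in\mathbb R^{qD}$. We write $|\cdot|$ for the Euclidean norm, so $|a|$ is the standard error of $a^ty$ when $a$ is fixed.

A *selection rule* is a measurable map that returns a set $\mathcal A=\mathcal A(y,U)$ of at most $N$ non-zero vectors. The auxiliary variable $U$ is independent of $(\mu,e)$. The rule is *anonymous* if, for every $y$ and every permutation $\pi$ of the areas, $\mathcal A(\pi y,U)$ has the same law as $\pi\mathcal A(y,U)$. We work under either of two assumptions.

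- **(E)** The effects $\mu_1,\dots,\mu_D$ are exchangeable, and the rule is arbitrary.
- **(F)** The vector $\mu$ is fixed and arbitrary, and the rule is anonymous.

Under (E) we assume neither independence nor moments, and the rule may use names or locations of areas. Under (F) there is no linking model.

A *procedure* receives $y$ and $\mathcal A$, but not the rule or $U$. It returns an interval $\mathcal I(a)$ for each $a\in\mathcal A$, and it may be randomised. It is *valid* for a given rule and law of $\mu$ if

$$
P\{a^t\mu\in\mathcal I(a)\ \ \forall a\in\mathcal A\}\geqslant1-\alpha .
$$

## 3 Post hoc SPI and MT using max-type statistics

For a predictor $\hat\mu$, define

$$
S=\max_{a\in\mathcal A}\frac{|a^t(\hat\mu-\mu)|}{|a|}. \tag{2}
$$

Any $c$ with $P(S>c)\leqslant\alpha$ gives valid intervals $a^t\hat\mu\pm c|a|$. It also gives an MT procedure: reject the hypothesis $a^t\mu=h_a$ when $h_a$ lies outside its interval. The probability of any false rejection is then at most $\alpha$. Since the rule is unknown, $S$ cannot be bootstrapped, and we need a bound that holds for all rules.

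Put $\ell=\sqrt{\log D}>1$, and partition $\mathbb R^q$ into a grid of cubes of side $\ell$, called *cells*. For $x=(x_1,\dots,x_D)$, let $J(x)$ be the number of cells that contain some $x_d$. Our critical values are multiples of

$$
c_D(J,N)=\big\{\log D\,(J\log^qD+\log N)\big\}^{1/2}. \tag{3}
$$

For any $T>0$ we have $J(\mu)\leqslant(2T/\ell+2)^q+\#\{d:|\mu_d|>T\}$. Hence $\mathbb EJ(\mu)=O(1)$ if the effects are uniformly sub-Gaussian. If they have bounded moments of order $r$, then $\mathbb EJ(\mu)=O(D^{q/(q+r)})$.

## 4 Empirical Bayes SPI and MT procedure

Let $\varphi$ be the standard normal density on $\mathbb R^q$. Our predictor estimates Tweedie's formula $y_d+\nabla\lambda(y_d)/\lambda(y_d)$, where $\lambda(x)=\sum_i\varphi(x-\mu_i)$. Write $[x]$ for the projection of $x$ onto the centred ball of radius $B=4\ell$. The algorithm is as follows.

1. Put each area into a set $R$ with probability $1/2$, independently of the other areas and of $(\mu,e)$.
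2. Compute the pilot intensity $w(x)=\ell^q\{1+\sum_{i\notin R}\exp(-3\ell|x-y_i|)\}$.
3. For a cell $I$, move the origin to its centre. Set $\tau(x)=\exp\{-\ell(|x|-q\ell)_+\}$ and $v=\tau/w$. Let $V$ be the space of functions $p\varphi$, where $p$ is a polynomial of total degree at most $k_0=\lceil6(q+6)^2\ell^2\rceil$. Find a basis $b_1,\dots,b_K$ of $V$ that is orthonormal for $\langle g,h\rangle=\int gh\,v$.
4. For $d\in R$, set
$$
\hat\lambda_{I,d}(x)=2\sum_{i\in R\setminus\{d\}}\ \sum_{k=1}^Kb_k(x)b_k(y_i)v(y_i).
$$
5. For $d\in R$, let $I$ be the cell containing $y_d$. Set $\hat s_d=[\nabla\hat\lambda_{I,d}(y_d)/\hat\lambda_{I,d}(y_d)]$ if the denominator is positive, and $\hat s_d=0$ otherwise.
6. Repeat Steps 2–5 with $R$ replaced by its complement, and return $\hat\mu_d=y_d+\hat s_d$.

The predictor does not depend on $\mathcal A$, $N$ or $\alpha$. The variable $U$ may include $R$, so the analyst may inspect $\hat\mu$ before choosing.

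**Theorem 1.** *There is a constant $C$, depending only on $q$, such that in model (1), under (E) or (F), for all $D\geqslant3$ and $N\geqslant1$,*

$$
\mathbb E\,S^2\leqslant C\log D\,\big\{\mathbb EJ(\mu)\log^qD+\log N\big\}.
$$

The unknown $J(\mu)$ can be replaced by its observed counterpart.

**Corollary 1.** *There is a constant $C_1$, depending only on $q$, such that under the assumptions of Theorem 1 the intervals*

$$
\mathcal I(a)=\big\{a^t\hat\mu\pm C_1\alpha^{-1}c_D(J(y),N)\,|a|\big\},\qquad a\in\mathcal A, \tag{4}
$$

*are valid for every $\alpha\in(0,1)$. Moreover, $\mathbb EJ(y)\leqslant C_1\mathbb EJ(\mu)$.*

Suppose that $\mathbb EJ(\mu)=O(1)$, that $\alpha$ is fixed and that $N$ is at most a power of $D$. For $q=1$, the average over a selected group of $k$ areas receives a half-width $O_P(\log D/\sqrt k)$. It is thus estimated consistently as soon as $k/\log^2D\to\infty$.

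For general $q$, let any anonymous clustering algorithm be run on $y$, with $\mu$ fixed. The difference between the true means of two resulting clusters, of sizes $k_1$ and $k_2$, is covered coordinatewise with half-width $O_P\{(\log D)^{(q+1)/2}(1/k_1+1/k_2)^{1/2}\}$. The algorithm need not be disclosed.

The proof imagines a second survey $y'=\mu+e'$. As the analyst never sees it, $a^ty'$ is close to $a^t\mu$ whatever $a$ is chosen. By symmetry, the effects may be regarded as randomly assigned to the areas. The pairs $(y_d,y_d')$ are then nearly independent, in a sense that fails for the pairs $(y_d,\mu_d)$. This allows us to transfer a concentration inequality that holds conditionally on all of $y$.

## 5 Alternative methods for post hoc SPI and MT

### 5.1 Scheffé and Bonferroni procedures

Scheffé's interval is $a^ty\pm(\chi^2_{qD,1-\alpha})^{1/2}|a|$. Adding up area-wise Bonferroni intervals gives a half-width of order $\ell\sum_d|a_d|$. For a group average, neither half-width tends to zero, however large the group.

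### 5.2 Procedures based on the EBLUP

Let $q=1$, and let the $\mu_d$ be independent with a common law $G$ of finite variance. Consider $\tilde\mu_d=\bar y+\hat\gamma(y_d-\bar y)$, where $\hat\gamma$ converges in probability to a constant $\gamma$. This includes the empirical best linear unbiased predictor (EBLUP) and the direct estimator.

Let $a$ be the indicator of the $\lfloor pD\rfloor$ smallest observations, and $t_p$ the $p$-quantile of $y_1$. This group differs from $\{d:y_d\leqslant t_p\}$ in $o_P(D)$ areas. By the law of large numbers,

$$
\frac{a^t(\tilde\mu-\mu)}{|a|\sqrt D}\ \xrightarrow{P}\ p^{-1/2}\,\mathbb E\big[\{\gamma y_1+(1-\gamma)\mathbb E\mu_1-\mu_1\}\mathbf 1\{y_1\leqslant t_p\}\big].
$$

If the limit vanishes for all $p\in(0,1)$, then $\mathbb E(\mu_1\mid y_1)$ is linear. By Tweedie's formula, $y_1$ is then normal, and so $G$ is normal or degenerate. For every other $G$, intervals centred at $\tilde\mu$ need a critical value of order $\sqrt D$ for some fraction of the poorest areas.

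### 5.3 Arbitrary procedures

The next result applies to all procedures, including those whose centres and widths depend nonlinearly on $\mathcal A$.

**Theorem 2.** *Consider model (1), and fix $\alpha<1/2$ and $\eta\in(0,1)$. There are $C_0$, depending on $q$, and $c,D_0>0$, depending on $(q,\alpha,\eta)$, such that the following hold for $D\geqslant D_0$.*

*(i) Let $1\leqslant J\leqslant D^{1-\eta}$ and $1\leqslant N\leqslant\exp(D^{1-\eta})$. Suppose a procedure is valid for all anonymous rules with at most $N$ vectors, whenever the $\mu_d$ are independent and identically distributed with $\mathbb EJ(\mu)\leqslant C_0J$. Then for one such law and rule, with probability at least $1/2-\alpha$, some $\mathcal I(a)$ has length at least $c\,c_D(J,N)|a|$.*

*(ii) Let $\iota\in\mathbb R^q$ be a unit vector. Suppose a procedure is valid for every fixed $\mu\in\{-\iota,\iota\}^D$ and every rule with $N=1$, anonymous or not. Then for one such $\mu$ and rule, with probability at least $1/2-\alpha$, its interval has length at least $c\sqrt D|a|$.*

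A procedure that is valid throughout (E), or throughout (F), satisfies the hypothesis of part (i). Thus (3) is the minimax order in both settings, in the stated range. Part (ii) shows that symmetry cannot be dropped.

## 6 Application to linear mixed models with estimated parameters

Consider the block diagonal LMM and the mixed parameters

$$
y_d=X_d\beta+Z_du_d+e_d\in\mathbb R^{n_d},\qquad \mu_d=k_d^t\beta+m_d^tu_d,
$$

where $u_d\in\mathbb R^q$ and $e_d\sim N(0,\sigma_e^2I_{n_d})$. Let $W_d=(Z_d^tZ_d)^{1/2}$, and call the clusters that share a value of $W_d$ a *stratum*. In the nested error regression model, a stratum consists of the clusters of one size.

In each stratum, apply the algorithm of Section 4 to

$$
z_d=\hat\sigma_e^{-1}W_d^{-1}Z_d^t(y_d-X_d\hat\beta),
$$

and multiply its output by $\hat\sigma_eW_d^{-1}$ to obtain $\hat u_d$. For $a\in\mathbb R^D$, set

$$
\hat\mu_d=k_d^t\hat\beta+m_d^t\hat u_d,\qquad \hat\sigma^2(a)=\hat\sigma_e^2\sum_da_d^2\,m_d^t(Z_d^tZ_d)^{-1}m_d .
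$$

**Corollary 2.** *Under conditions R.1–R.4 of Appendix A.1, as $D\to\infty$,*

$$
\max_{a\in\mathcal A}\frac{|a^t(\hat\mu-\mu)|}{\hat\sigma(a)}=O_P\big\{c_D(\mathbb EJ(u),N)\big\},
$$

*uniformly over all rules that select at most $N$ vectors using the unit-level data and the covariates.*

For example, take the nested error model with sub-Gaussian random effects and polynomial $N$. Any critical value that grows faster than $\log D$ then gives joint coverage tending to one.

## 7 Conclusions

With normal sampling errors and light-tailed effects, symmetry reduces the price of unrestricted post hoc comparisons from $\sqrt D$ to a power of $\log D$. The symmetry may lie in the effects or in the behaviour of the analyst.

The results concern orders of magnitude. Our constants are large, and we do not claim that (4) improves on Scheffé's intervals for a few dozen areas. A sharp numerical calibration remains open. So do non-normal sampling errors, continuously varying sampling variances, and widths that adapt to favourable directions $a$.

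## A Appendix

### A.1 Regularity conditions

These conditions are used only in Corollary 2.

- **R.1** The dimension of $\beta$ is fixed. The $n_d$ and the entries of $X_d$ and $k_d$ are bounded, and $|m_d|$ is bounded away from zero.
- **R.2** The matrices $Z_d^tZ_d$ belong to a fixed finite set of positive definite matrices. Each stratum has at least three clusters.
- **R.3** The $u_d$ are exchangeable. The $e_d$ are independent of each other and of $u$, and $\sigma_e>0$ is fixed.
- **R.4** We have $(\hat\beta,\hat\sigma_e)-(\beta,\sigma_e)=O_P(D^{-1/2})$ and $\hat\sigma_e>0$. Each coordinate of $(\hat\beta,\hat\sigma_e)$ is rounded to a multiple of $D^{-1/2}$.

### A.2 Proof of Theorem 1

Constants implied by $\lesssim$ and $\asymp$ depend only on $q$. A standard normal vector $Z\in\mathbb R^q$ satisfies $P(|Z|>t)\lesssim e^{-t^2/4}$. Hence

$$
D\,\mathbb E(\sqrt2|Z|-B)_+^2\lesssim1,\qquad D\,P(|Z|>3\ell)\lesssim1. \tag{5}
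$$

Let $\theta_1,\dots,\theta_D$ be the unordered values of $\mu$. Under (E) we condition on them. Put $J=J(\theta)$, $\varphi_i=\varphi(\cdot-\theta_i)$, $\lambda=\sum_i\varphi_i$ and

$$
s(x)=\frac{\nabla\lambda(x)}{\lambda(x)}=\sum_i(\theta_i-x)\frac{\varphi_i(x)}{\lambda(x)}. \tag{6}
$$

Write $s(y)=(s(y_1),\dots,s(y_D))$. By the Cauchy–Schwarz inequality, $S\leqslant S_1+S_2$, where

$$
S_1=\max_{a\in\mathcal A}\frac{|a^t\{\mu-y-s(y)\}|}{|a|},\qquad S_2=|\hat s-s(y)|.
$$

Under (E), $\mu$ is a uniformly random arrangement of $\theta$. Under (F), anonymity implies that $S_1$ has the same law for every arrangement, and hence for a random one. The theorem therefore follows from Lemmas 2 and 3 below.

Let $p_i(x,x')=\varphi_i(x)\varphi_i(x')$. Let $P$ be the law of $D$ pairs drawn independently from $p_1,\dots,p_D$ and listed in uniformly random order. Let $Q$ be the law of $D$ independent pairs from $D^{-1}\sum_ip_i$.

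**Lemma 1.** $\Lambda:=\log\int(dP/dQ)^2\,dQ\lesssim J\ell^{q+1}$.

This is a variant of Theorem 1.7 of Liang and Han (2025), and the permanent argument is due to Han and Niles-Weed (2024). We give a direct proof of the form we need.

*Proof.* The matrix $\Omega_{ij}=\int p_ip_j/\sum_kp_k$ is positive semidefinite and doubly stochastic, so its eigenvalues $\delta_i$ lie in $[0,1]$. Expanding the square gives $e^\Lambda=D^D\operatorname{per}(\Omega)/D!$.

Let $\zeta$ be a circular complex normal vector with covariance $\Omega$. Wick's formula and the inequality of arithmetic and geometric means give
$$
\operatorname{per}(\Omega)=\mathbb E\prod_i|\zeta_i|^2\leqslant D^{-D}\mathbb E|\zeta|^{2D}.
$$
With $t=D/(D+1)$, it follows that

$$
e^\Lambda\leqslant t^{-D}\,\mathbb Ee^{t|\zeta|^2}\leqslant e\prod_i(1-t\delta_i)^{-1}.
$$

Each term $-\log(1-t\delta_i)$ is at most $\log(D+1)\leqslant2\ell^2$, and its minimum with $3$ is at most $6\delta_i$. Therefore

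$$
\Lambda\leqslant1+6\operatorname{tr}\Omega+\int_{3\leqslant x\leqslant2\ell^2}\#\{i:1-\delta_i<e^{-x}\}\,dx. \tag{7}
$$

The $\theta_i$ lie in $O(J\ell^q)$ unit cubes, so $\operatorname{tr}\Omega\leqslant\int\max_ip_i\lesssim J\ell^q$.

For $z\in\mathbb R^D$, put $\bar z=\sum_iz_ip_i/\sum_ip_i$ and $E_i=\int(z_i-\bar z)^2p_i$. Then $z^t(I-\Omega)z=\sum_iE_i$. If $|\theta_i-\theta_j|^2\leqslant x$, Le Cam's inequality gives

$$
\int\min(p_i,p_j)\geqslant\frac12\Big(\int\sqrt{p_ip_j}\Big)^2\geqslant\frac12e^{-x/2},
$$

and so $(z_i-z_j)^2\leqslant4e^{x/2}(E_i+E_j)$.

For $3\leqslant x\leqslant2\ell^2$, split the $\theta_i$ into $O(J\ell^qx^{-q/2})$ groups of diameter at most $\sqrt x$. If $z$ sums to zero on every group, summation over the pairs within each group yields

$$
|z|^2\leqslant4e^{x/2}z^t(I-\Omega)z\leqslant e^xz^t(I-\Omega)z .
$$

By the min–max principle, the count in (7) is at most the number of groups, which is $O(J\ell^qx^{-1/2})$. Integration completes the proof. ∎

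**Lemma 2.** *If $\mu$ is a uniformly random arrangement of $\theta$, then for every rule $\mathbb ES_1^2\lesssim\ell^2(J\ell^{q+1}+\log N)$.*

*Proof.* Normalise the vectors in $\mathcal A$ to unit length. Let $y'=\mu+e'$, where $e'$ is a copy of $e$ independent of $(\mu,e,U)$. The pairs $(y_d,y'_d)$ have joint law $P$. Put $\xi_d=[y_d'-y_d]$ and $\bar s(x)=\mathbb E_Q(\xi_1\mid y_1=x)$. Then

$$
\mu-y-s(y)=\{\xi-\bar s(y)\}+(y'-y-\xi)+\{\bar s(y)-s(y)\}-e'. \tag{8}
$$

Let $X=\max_{a\in\mathcal A}|a^t\{\xi-\bar s(y)\}|$, and give $U$ the same independent law under $P$ and $Q$. Under $Q$, conditionally on $(y,U)$, the set $\mathcal A$ is fixed. The $\xi_d$ are then independent, have means $\bar s(y_d)$ and satisfy $|\xi_d|\leqslant B$. Hoeffding's inequality gives $Q(X>x)\leqslant2Ne^{-x^2/(2B^2)}$. By the Cauchy–Schwarz inequality,

$$
P(X>x)\leqslant(2Ne^\Lambda)^{1/2}e^{-x^2/(4B^2)}.
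$$

Hence $\mathbb E_PX^2\lesssim B^2\{\Lambda+\log(2N)\}$, and Lemma 1 applies.

By (5), the second term of (8) has expected squared norm $O(1)$. By (6), $s(x)=\mathbb E_Q(y_1'-y_1\mid y_1=x)$. A single pair has the same law under $P$ and $Q$, so Jensen's inequality gives the same bound for the third term. Finally, given $(y,U)$ each $a^te'$ is standard normal, so $\mathbb E\max_a(a^te')^2\lesssim\log(2N)$. ∎

**Lemma 3.** *For every fixed $\mu=\theta$, we have $\mathbb ES_2^2\lesssim J\ell^{2q+2}$.*

This is a regret bound of the type studied by Jiang and Zhang (2009) and Chen and Wu (2026), whose versions would cost further logarithmic factors here. Weighted polynomials and the triangular differentiation matrix are used as in Chen and Wu. The trace argument in Step 2 is classical for Volterra operators (Gohberg and Krein, 1970).

We also use the inequality of Lieb and Thirring (1976): if $\psi_1,\dots,\psi_K\in H^1(\mathbb R^q)$ are orthonormal in $L^2(\mathbb R^q)$, then

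$$
\int\Big(\sum_k\psi_k^2\Big)^{1+2/q}\lesssim\sum_k\int|\nabla\psi_k|^2. \tag{9}
$$

*Proof.* By symmetry it suffices to sum over $d\in R$. Note that $K\asymp\ell^{2q}$. When a cell $I$ is fixed, we take its centre as origin. We write $\|\cdot\|$ for the norm of $L^2(v)$ and $\Pi$ for the orthogonal projection onto $V$. Put $\mathcal N(g)=|\nabla g|^2+\ell^2g^2$.

*Step 1: the weight.* Jensen's inequality in (6) gives $e^{|s|^2/2}\leqslant D/\lambda$. Thus $|s|\leqslant2\ell$ where $\lambda\geqslant1$, and $|\nabla\lambda|\leqslant2\ell$ where $\lambda<1$. So $\nu=\lambda+\ell^q$ satisfies $|\nabla\log\nu|\leqslant2\ell$. By construction, $|\nabla\log v|\leqslant4\ell$ almost everywhere.

For fixed $x$, write $w(x)=\ell^q(1+T)$. Here $T$ is a sum of independent variables in $[0,1]$, with mean $\frac12\int e^{-3\ell|x-t|}\lambda(t)\,dt$. The bound on $\nabla\log\nu$ gives $\int e^{-3\ell|x-t|}\nu(t)\,dt\asymp\nu(x)/\ell^q$. Therefore $1+\mathbb ET\asymp\nu(x)/\ell^q$. Chernoff's bounds for the two tails of $T$ now give

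$$
\sup_x\mathbb E\rho(x)^{2q+4}\lesssim1,\qquad\text{where }\rho=\max(w/\nu,\ \nu/w). \tag{10}
$$

*Step 2: differentiation on $V$.* Let $H_k$ consist of the functions $p\varphi$ with $\deg p\leqslant k$ that are orthogonal to those of lower degree. Take $g=p\varphi\in H_k$ with $\|g\|=1$ and $k\leqslant k_0$. The polynomial $x^t\nabla p-kp$ has degree less than $k$. The identity $\int\operatorname{div}(xg^2v)=0$ therefore gives

$$
2\|xg\|^2\leqslant q+2k+4\ell\|xg\|,
$$

so $\|xg\|\lesssim\ell$. Multiplication by $x_j$ maps $H_k$ into $H_{k-1}\oplus H_k\oplus H_{k+1}$. Consequently $\|x_jg\|\lesssim\ell\|g\|$ on all of $V$.

Define $L_j$ on $V$ by $L_j(p\varphi)=(\partial_jp)\varphi$, so that $\partial_jg=L_jg-x_jg$. Integration by parts gives

$$
\langle L_jg,h\rangle+\langle g,L_jh\rangle=\langle g,(2x_j-\partial_j\log v)h\rangle .
$$

Write $L_j=A_1+\mathrm iA_2$ with $A_1$ and $A_2$ Hermitian. The last display shows that $A_1$ has operator norm $O(\ell)$. Since $L_j$ is nilpotent, $\operatorname{tr}L_j^4=0$. Taking real parts and writing $\|\cdot\|_4$ for the Schatten norm, we get

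$$
\|A_1\|_4^4+\|A_2\|_4^4=4\operatorname{tr}(A_1^2A_2^2)+2\operatorname{tr}(A_1A_2A_1A_2)\leqslant6\|A_1\|_4^2\|A_2\|_4^2 .
$$

Thus $\|A_2\|_4^2\leqslant6\|A_1\|_4^2$. As $\operatorname{tr}(L_j^tL_j)\leqslant\sqrt K\|L_j\|_4^2$, we conclude that

$$
\|L_j\|_4^2\lesssim\ell^2\sqrt K,\qquad\sum_k\|\nabla b_k\|^2\lesssim K\ell^2. \tag{11}
$$

Let $\kappa=v\sum_kb_k^2$. Applying (9) to $\psi_k=b_k\sqrt v$ gives

$$
\int\kappa^{1+2/q}\lesssim K\ell^2. \tag{12}
$$

Both (11) and (12) hold for every realisation of $w$.

*Step 3: approximation.* We claim that for each $i$ there is $g_i\in V$ with
$$
\|\varphi_i-g_i\|^2+\|\nabla(\varphi_i-g_i)\|^2\lesssim D^{-3}.
$$

If $|\theta_i|>(q+6)\ell$, take $g_i=0$. Indeed, $v\leqslant D^{-3}$ where $|x|\geqslant(q+3)\ell$. Elsewhere, $v\leqslant1$ and $|x-\theta_i|\geqslant3\ell$.

Otherwise, let $g_i$ be the Hermite expansion of $\varphi_i$ up to total degree $k_0$. Since $v\leqslant1/\varphi$, orthogonality of the Hermite polynomials bounds the two squared norms together by

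$$
\sum_{k>k_0}(1+k+q)\frac{|\theta_i|^{2k}}{k!}\leqslant\sum_{k>k_0}(1+k+q)2^{-k}\lesssim D^{-3}.
$$

This proves the claim. Now $\|\Pi\varphi_i-g_i\|\leqslant\|\varphi_i-g_i\|$, and (11) gives $\|\nabla g\|^2\lesssim K\ell^2\|g\|^2$ on $V$. Hence

$$
\int\mathcal N(\Pi\varphi_i-\varphi_i)\,v\lesssim K\ell^2D^{-3}. \tag{13}
$$

*Step 4: reduction to one cell.* We always have $|\hat s_d-s(y_d)|\leqslant2B+(|s(y_d)|-B)_+$. By (5), (6) and Jensen's inequality, $\sum_d\mathbb E(|s(y_d)|-B)_+^2\lesssim1$. It follows that any set of observations contributes at most $O(\ell^2)$ times its expected size, plus $O(1)$.

There are $O(J)$ cells within distance $3\ell$ of some $\theta_i$. By (5), the expected number of observations outside these cells is $O(1)$. The expected number inside them with $\lambda(y_d)<\ell^q$ is $O(J\ell^{2q})$. Both sets contribute $O(J\ell^{2q+2})$. It remains to show, for a single cell $I$, that the observations in $I$ with $\lambda(y_d)\geqslant\ell^q$ contribute $O(K\ell^2)$.

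At such an observation $|s(y_d)|\leqslant B$, and

$$
|\hat s_d-s(y_d)|^2\lesssim\mathcal N(\hat\lambda_{I,d}-\lambda)(y_d)/\lambda(y_d)^2. \tag{14}
$$

To see this, use the bound $4B^2$ when $|\hat\lambda_{I,d}-\lambda|\geqslant\lambda/2$. Otherwise subtract the two ratios and use that $[\cdot]$ is a contraction.

Let $\mathcal F$ be generated by $R$ and $(y_i)_{i\notin R}$. Given $\mathcal F$, the function $\hat\lambda_{I,d}$ is independent of $y_d$, which has density $\varphi_d$. Its conditional bias is

$$
2\sum_{i\in R\setminus\{d\}}(\Pi\varphi_i-\varphi_i)+\Big(2\sum_{i\in R}\varphi_i-\lambda\Big)-2\varphi_d .
$$

With $h_t=\sum_kb_k(t)b_k$, we obtain
$$
\mathbb E\{\mathcal N(\hat\lambda_{I,d}-\lambda)\mid\mathcal F\}\lesssim F_1+F_2+\ell^2+F_3,
$$
where

$$
F_1=D\sum_i\mathcal N(\Pi\varphi_i-\varphi_i),\qquad
F_2=\mathcal N\Big(2\sum_{i\in R}\varphi_i-\lambda\Big),\qquad
F_3=\int\mathcal N(h_t)\,v(t)^2\lambda(t)\,dt .
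$$

The term $F_3$ bounds the conditional variance. None of these terms depends on $d$. Moreover, $\sum_d\varphi_d/\lambda^2\leqslant2/\nu$ where $\lambda\geqslant\ell^q$. By (14), it therefore suffices to prove

$$
\mathbb E\int_I\frac{F_1+F_2+\ell^2+F_3}{\nu}\lesssim K\ell^2. \tag{15}
$$

*Step 5: proof of (15).* On $I$ we have $\tau=1$ and $1/\nu\leqslant(D+1)v$, so (13) handles $F_1$. The function inside $F_2$ is a sum of the $\varphi_i$ with independent random signs. Thus $\mathbb EF_2=\sum_i\mathcal N(\varphi_i)\lesssim\ell^2\lambda$, which contributes $O(\ell^{q+2})$. The constant term contributes at most $\ell^2$.

For $F_3$, put $r=\tau\rho$ and $M_{kk'}=\langle b_k,rb_{k'}\rangle$. We have $1/\nu\leqslant rv$ on $I$ and $v\lambda\leqslant r$ everywhere. For $g\in V$, we also have $\mathcal N(g)\lesssim\sum_j(L_jg)^2+\ell^2g^2$ on $I$. Extending the integral over $I$ to $\mathbb R^q$, and then using Hölder's inequality for Schatten norms with (11), we get

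$$
\int_I\frac{F_3}\nu\lesssim\sum_j\operatorname{tr}(L_j^tML_jM)+\ell^2\operatorname{tr}M^2\lesssim\ell^2\sqrt K\,\|M\|_4^2 .
$$

Jensen's inequality in an eigenbasis of $M$, followed by Hölder's inequality, gives

$$
\|M\|_4^4\leqslant\int r^4\kappa\leqslant\Big(\int r^{2q+4}\Big)^{2/(q+2)}\Big(\int\kappa^{1+2/q}\Big)^{q/(q+2)} .
$$

By (10), $\mathbb E\int r^{2q+4}\lesssim\ell^q$. Together with (12), this yields $\mathbb E\|M\|_4^4\lesssim\ell^{2q}\asymp K$. This proves (15), the lemma and Theorem 1. ∎

### A.3 Proof of Corollary 1

Let $\Gamma=(1+\max_d|e_d|/\ell)^q$. Then $\mathbb E\Gamma\lesssim1$, $J(\mu)\lesssim\Gamma J(y)$ and $J(y)\lesssim\Gamma J(\mu)$. Since $\Gamma$ is independent of $\mu$, the last inequality gives the second claim.

Theorem 1 was proved conditionally on the unordered effects, so $\mathbb E\{S^2/c_D^2(J(\mu),N)\}\lesssim1$. By the Cauchy–Schwarz inequality,
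$$
\mathbb E\{S/c_D(J(y),N)\}\lesssim(\mathbb E\Gamma)^{1/2}\lesssim1.
$$
Markov's inequality gives the validity of (4). ∎

### A.4 Proof of Theorem 2

In this subsection constants may also depend on $\alpha$ and $\eta$. Limits as $D\to\infty$ are uniform in $J$ and $N$.

**Lemma 4.** *Let $\vartheta$ be a random index with finitely many values that specifies the law of $\mu$. Given $y$, draw $(\vartheta',\mu')$ independently from the conditional law of $(\vartheta,\mu)$. Let $\mathcal A(\vartheta,\vartheta',y)$ be symmetric in $\vartheta$ and $\vartheta'$. For each value of $\vartheta$ this is a selection rule, randomised through $\vartheta'$. Suppose a procedure is valid for each such pair of law and rule. Then, with probability at least $1-2\alpha$, every $\mathcal I(a)$ has length at least $|a^t(\mu-\mu')|$.*

*Proof.* Averaging over $\vartheta$, the intervals cover all $a^t\mu$ with probability at least $1-\alpha$. Exchanging $(\vartheta,\mu)$ and $(\vartheta',\mu')$ preserves the joint law and leaves $(y,\mathcal A)$ unchanged. So the intervals cover all $a^t\mu'$ with the same probability. ∎

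It thus suffices to bound $\max_a|a^t(\mu-\mu')|/|a|$ from below, outside an event of probability at most $1/2-\alpha$. The bound on the length then holds with probability at least $1/2-\alpha$ on average over $\vartheta$, and hence for one value of $\vartheta$.

When $a$ is defined as a difference, we make it symmetric by fixing its sign through an ordering of the indices. If the difference is zero, we take $a=(\iota,\dots,\iota)$.

*Part (ii).* Let $\vartheta=\mu$ be uniform on $\{-\iota,\iota\}^D$, and take $a=\pm(\mu-\mu')$. The events $\{\mu_d\ne\mu_d'\}$ are independent with a fixed positive probability. So $|\mu-\mu'|\gtrsim\sqrt D$ with probability tending to one.

*Part (i) when $\log N>J\ell^{2q}$.* Let $\vartheta$ be constant, and let the $\mu_d$ be uniform on $\{-t\iota,t\iota\}$, where $t=\sqrt\eta\,\ell$. Then $J(\mu)\leqslant2$. Put $n=\lfloor\log_2N\rfloor$, which tends to infinity. Select the $n$ areas with the smallest $|\iota^ty_d|$, breaking ties at random. Let $\mathcal A$ contain the $2^n$ vectors with entries $\pm\iota/\sqrt n$ on these areas and zero elsewhere. This rule is anonymous.

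Since $P(|\iota^ty_d|\leqslant1/t)\gtrsim D^{-\eta/2}/t$, all selected areas satisfy $|\iota^ty_d|\leqslant1/t$ with probability tending to one. Their posterior odds then lie in $[e^{-2},e^2]$. Given $y$, the events $\{\mu_d\neq\mu_d'\}$ are independent, and on these areas each has probability above $1/5$. With probability tending to one, at least $n/10$ of them occur. Then some $a\in\mathcal A$ has $|a^t(\mu-\mu')|\geqslant t\sqrt n/5\gtrsim c_D(J,N)$.

*Part (i) when $\log N\leqslant J\ell^{2q}$.* We use many oscillating perturbations of one law, in the spirit of the regret lower bounds of Polyanskiy and Wu (2021). Put

$$
h=\lfloor J^{1/q}\rfloor\ell,\qquad\delta^2=\frac{\eta}{4q},\qquad n=\Big\lfloor\frac{\delta\ell h}{4\pi}\Big\rfloor,\qquad b^2=\frac{1-2\alpha}{16D}.
$$

Let $\omega_k=2\pi k/h$ for $k\in\{n+1,\dots,2n\}^q$. There are $K=n^q\asymp J\ell^{2q}$ frequencies. They satisfy $|\omega_k|\geqslant\delta\ell/2$ and $e^{|\omega_k|^2}\leqslant D^{\eta/4}$. For $\vartheta\in\{-1,1\}^K$, define

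$$
r_\vartheta(x)=b\sum_k\vartheta_k\cos(\omega_k^tx),\qquad T_\vartheta(x)=b\sum_k\vartheta_ke^{|\omega_k|^2}\cos(\omega_k^tx).
$$

Then $r_\vartheta(x)=\mathbb ET_\vartheta(x+\sqrt2Z)$.

*Step 1: the laws.* By Bernstein's inequality for trigonometric polynomials, $\sup|T_\vartheta|$ is at most twice the maximum over a grid of $O(K)$ points. For uniformly random signs, Hoeffding's inequality then gives
$$
\mathbb E\sup|T_\vartheta|\lesssim bD^{\eta/4}\sqrt{K\log K}\to0.
$$
So $\Theta=\{\vartheta:\sup|T_\vartheta|\leqslant1/2\}$ has at least $2^{K-1}$ elements for large $D$. Let $\vartheta$ be uniform on $\Theta$. The smoothing identity gives $|r_\vartheta|\leqslant1/2$ and $|\nabla r_\vartheta|\leqslant1/2$.

Given $\vartheta$, draw the $\mu_d$ independently from

$$
g_\vartheta(u)=h^{-q}\int_{[0,h]^q}\varphi(u-t)\{1+T_\vartheta(2u-t)\}\,dt .
$$

Let $g_0$ be the same expression without $T_\vartheta$, and put $f_0=g_0*\varphi$. Under the density in $u$ proportional to $\varphi(u-t)\varphi(x-u)$, the vector $2u-t$ is $N(x,2I)$. Hence $g_\vartheta*\varphi=f_0(1+r_\vartheta)$.

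The Fourier transform of $f_0$ vanishes on $(2\pi/h)\mathbb Z^q\setminus\{0\}$. It follows that $g_\vartheta$ is a probability density. It also follows that the $2K$ functions $\sqrt2\cos(\omega_k^tx)$ and $\sqrt2\sin(\omega_k^tx)$ are orthonormal under $f_0$. Since $g_\vartheta\leqslant\frac32g_0$, (5) gives $\mathbb EJ(\mu)\leqslant C_0J$.

The posterior mean of $\mu_d$ given $\vartheta$ and $y_d=x$ is

$$
m_\vartheta(x)=x+\nabla\log f_0(x)+\frac{\nabla r_\vartheta(x)}{1+r_\vartheta(x)}.
$$

As $f_0$ is log-concave, the posterior covariance under $g_0$ is $I+\nabla^2\log f_0\preceq I$. The posterior density under $g_\vartheta$ is at most three times that under $g_0$, so its covariance is at most $3I$.

*Step 2: the rule.* Take $a=\pm\{m_\vartheta(y_d)-m_{\vartheta'}(y_d)\}_{d\leqslant D}$. This rule is anonymous, because the conditional law of $\vartheta'$ is symmetric in the observations. Let $\Delta$ be the norm of this difference. Given $(y,\vartheta,\vartheta')$, the variable $a^t(\mu-\mu')/|a|$ has mean $\pm\Delta$ and variance at most $6$. By Chebyshev's inequality, it suffices to show $\Delta\gtrsim\ell\sqrt K$ outside an event of probability $(1-2\alpha)/4+o(1)$.

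*Step 3: the two indices are far apart.* Let $H$ be the Hamming distance between $\vartheta$ and $\vartheta'$. Their mutual information is at most that of $\vartheta$ and $y$, which is at most $D\max_\vartheta\int f_0r_\vartheta^2=Db^2K/2$. For two independent uniform elements of $\Theta$, the event $H\leqslant K/4$ has probability at most $2e^{-K/8}$. Fano's inequality gives

$$
P(H\leqslant K/4)\leqslant\frac{Db^2K/2+\log2}{K/8-\log2}=\frac{1-2\alpha}4+o(1).
$$

*Step 4: the two posterior means are far apart.* Let $\psi(x)$ collect the $2K$ orthonormal functions, so that $|\psi|^2=2K$. Given $\vartheta$, the eigenvalues of $\mathbb E\psi(y_1)\psi(y_1)^t$ lie in $[1/2,3/2]$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), those of $D^{-1}\sum_d\psi(y_d)\psi(y_d)^t$ lie in $[1/4,2]$, except with probability at most $4Ke^{-c'D/K}\to0$. Here $c'>0$ is an absolute constant.

On this event, $g=r_\vartheta-r_{\vartheta'}$ satisfies

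$$
\sum_d|\nabla g(y_d)|^2\geqslant Db^2\delta^2\ell^2H/8,\qquad\sum_dg(y_d)^2\leqslant4Db^2H .
$$

The bounds on $r_\vartheta$ and $\nabla r_\vartheta$ give $|m_\vartheta-m_{\vartheta'}|\geqslant\frac23|\nabla g|-2|g|$ pointwise. Hence $\Delta\gtrsim\ell\sqrt H$ for large $D$. By Step 3, outside an event of probability $(1-2\alpha)/4+o(1)$ we have $\Delta\gtrsim\ell\sqrt K\asymp c_D(J,N)$. ∎

### A.5 Proof of Corollary 2

By R.1, R.2 and R.4, $\sup_a|\sum_da_dk_d^t(\hat\beta-\beta)|/\hat\sigma(a)=O_P(1)$. It remains to treat $\sum_da_dm_d^t(\hat u_d-u_d)$, for which we use Le Cam's discretisation argument.

By R.4, outside an event of arbitrarily small probability, $(\hat\beta,\hat\sigma_e)$ is one of a bounded number of grid points within $O(D^{-1/2})$ of $(\beta,\sigma_e)$. Fix one such point $(b,\sigma)$. Compute $z_d$, $\hat u_d$ and $\hat\sigma(a)$ with it in place of the estimates, and set

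$$
X=\max_{a\in\mathcal A}\Big|\sum_da_dm_d^t(\hat u_d-u_d)\Big|\Big/\hat\sigma(a).
$$

Let $P'$ be the law of $(u,y)$ with parameters $(b,\sigma)$ and the same law of $u$. Under $P'$, the $z_d$ follow model (1) with effects $W_du_d/\sigma$. The components of the $y_d$ orthogonal to the columns of $Z_d$ are independent of $(u,z)$, so they can be included in $U$.

The effects in one stratum remain exchangeable given everything in the other strata. Theorem 1 therefore applies within each stratum to the weights $\sigma a_dW_d^{-1}m_d$. The squared norms of these weights add up to $\hat\sigma^2(a)$. A stratum with cell side $\ell'\leqslant\ell$ occupies $O\{J(u)(\ell/\ell')^q\}$ of its own cells. The Cauchy–Schwarz inequality over the finitely many strata now gives
$$
\mathbb E_{P'}X^2=O\{c_D^2(\mathbb EJ(u),N)\}.
$$

Given $u$, both $P$ and $P'$ are spherical normal laws in dimension $O(D)$. Their means differ by $O(1)$ in norm, and their variances differ by a factor $1+O(D^{-1/2})$. Hence $\int(dP/dP')^2\,dP'=O(1)$, and $P(X>x)=O\{P'(X>x)^{1/2}\}$ uniformly in $x$ and in the rule. Markov's inequality and a union bound over the grid points complete the proof. ∎
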